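\documentclass[12pt,a4paper,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]

\title{\bf\Large A Short Hardness Proof for the\\ Inverse Fractional Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The inverse fractional knapsack problem asks for a cheapest integer modification of profits and costs under which a given solution is optimal. The main theorem of Nguyen and Quoc states that this problem is $NP$-hard under the $l_1$-norm. We prove it in a few lines, using a knapsack instance in which all items have the same profit and the same cost. Our reduction replaces the original one, which maps every input to a yes-instance. We also settle their two algorithmic claims: the case of fixed costs is in fact $NP$-hard, whereas the quadratic bound under the $l_\infty$-norm holds.

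\section{Introduction}

The fractional knapsack problem is the linear relaxation of the $\{0,1\}$ knapsack problem. Dantzig \cite{Dantzig} showed that it is solved by packing the items in decreasing order of profit per unit of cost.

In inverse optimization the solution is prescribed, and one looks for nearby data that make it optimal. Burton and Toint \cite{Burton} studied this question for shortest paths, and Ahuja and Orlin \cite{Ahuja} for linear programs; see also the survey of Heuberger \cite{Heuberger}. Roland et al.\ \cite{Roland} treated the $\{0,1\}$ knapsack problem. More recently, Ley and Merkert \cite{Ley} examined how inverse problems change when the modifications have to be integers.

Nguyen and Quoc \cite{NQ} introduced the inverse fractional knapsack problem. Their main theorem, \cite[Theorem 3.1]{NQ}, asserts $NP$-hardness under the $l_1$-norm. Their argument, the only one we know of, starts from Partition and uses an exchange step to bring a modification into a normal form. That step fails, as Example \ref{ex1} shows. We also start from Partition, but need neither an exchange step nor a normal form. The point is that an item whose ratio is tied with that of an unpacked item can accept an increase of its cost, however small, only if its profit grows by a whole unit. Integrality thus creates a \emph{fixed charge}. Encoding a subset sum by fixed charges is a classical idea; see Florian et al.\ \cite{Florian}. Indeed, our instances amount to single-sink fixed-charge transportation problems \cite{Herer}.

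Section \ref{def} defines the problem and proves the optimality criterion. Section \ref{lone} opens with the short proof of the main theorem, which uses only this criterion. The rest of the paper is not needed for that proof. It deals with the other two theorems of \cite{NQ}, on fixed costs (Section \ref{lone}) and on the $l_\infty$-norm (Section \ref{linf}).

\section{Problem definition}\label{def}

For positive integer profits $p_i$, costs $c_i$ and budget $b$, the fractional knapsack problem (FKP) is
\[
\max\Big\{\sum_{i=1}^n p_ix_i:\ \sum_{i=1}^n c_ix_i\le b,\ x\in[0,1]^n\Big\}.
\]
Fix $x^*\in\{0,1\}^n$ and put $I^1=\{i:x_i^*=1\}$ and $I^0=\{i:x_i^*=0\}$. The following criterion is standard \cite{Dantzig}.

\begin{theorem}[Optimality criterion]\label{crit}
Let $I^0$ and $I^1$ be nonempty. Then $x^*$ is optimal for (FKP) if and only if
\[
\text{\rm(i)}\ \ \sum_{i\in I^1}c_i=b
\qquad\text{and}\qquad
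\text{\rm(ii)}\ \ \frac{p_i}{c_i}\ge\frac{p_j}{c_j}\ \text{ for all } i\in I^1,\ j\in I^0.
\]
\end{theorem}

\begin{proof}
Let $x^*$ be optimal. Unused budget could be spent on an item of $I^0$, so (i) holds. If (ii) failed for $i,j$, moving a little budget from $i$ to $j$ would raise the profit. Conversely, assume (i) and (ii), and let $t=\max_{j\in I^0}p_j/c_j$. Every feasible $x$ satisfies $\sum_i p_i(x_i-x_i^*)\le t\sum_i c_i(x_i-x_i^*)\le0$, where the first inequality holds term by term.
\end{proof}

An instance of the inverse problem (IFKP) consists of an instance of (FKP), the vector $x^*$, and nonnegative integer bounds $\bar u_i,\bar v_i,\bar\lambda_i,\bar\mu_i$. A \emph{modification} is a choice of integers
\[
0\le u_i\le\bar u_i,\qquad 0\le v_i\le\bar v_i,\qquad
0\le\lambda_i\le\bar\lambda_i,\qquad 0\le\mu_i\le\bar\mu_i .
\]
It is \emph{feasible} if $x^*$ is optimal for the profits $\tilde p_i=p_i+u_i-v_i$, the costs $\tilde c_i=c_i+\lambda_i-\mu_i$ and the budget $b$. We take $\bar v_i<p_i$ and $\bar\mu_i<c_i$, so that the data stay positive. The task is to minimize an objective $C$ over the feasible modifications. This model, including the bounds and the integrality, is that of \cite{NQ}.

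\section{The problem under $l_1$-norm}\label{lone}

As in \cite{NQ}, the input now also contains weights $w_i,w_i'$, and
\[
C=\sum_i\big(w_i(u_i+v_i)+w_i'(\lambda_i+\mu_i)\big).
\]

\begin{theorem}[Main theorem]\label{main}
With modifiable profits and costs, (IFKP) is $NP$-hard under the $l_1$-norm.
\end{theorem}

\begin{proof}
In Partition we are given positive integers $a_1,\dots,a_n$ with even sum $2B$, and must decide whether $\sum_{i\in S}a_i=B$ for some index set $S$. It is $NP$-complete \cite{Garey}. Build the following instance, in polynomial time.
\begin{itemize}
\item There are $n+1$ items, each of profit $1$ and cost $B$. Let $b=(n+1)B$ and $x^*=(1,\dots,1,0)$.
\item For $i\le n$ let $\bar u_i=1$ and $\bar\lambda_i=w_i=a_i$. All other bounds are $0$ and all other weights are $1$.
\end{itemize}
Condition (ii) reads $(1+u_i)/(B+\lambda_i)\ge1/B$. By Theorem \ref{crit}, a modification is therefore feasible exactly when
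\begin{equation}\label{fc}
\sum_{i=1}^n\lambda_i=B\qquad\text{and}\qquad \lambda_i\le Bu_i\quad(i=1,\dots,n),
\end{equation}
and then $C=B+\sum_{i=1}^n a_iu_i$.

If $\sum_{i\in S}a_i=B$, take $u_i=1$ and $\lambda_i=a_i\le B$ for $i\in S$, and change nothing else. Then \eqref{fc} holds and $C=2B$.

Conversely, take a feasible modification with $C\le2B$, and let $S=\{i:u_i=1\}$. By \eqref{fc}, $\lambda_i=0$ outside $S$. Hence
\[
B=\sum_{i\in S}\lambda_i\le\sum_{i\in S}a_i=C-B\le B,
\]
so $S$ solves the Partition instance.
\end{proof}

The next example explains why a new construction was necessary.

\begin{example}\label{ex1}\rm
The reduction in \cite{NQ} has packed items with $p_i=\bar u_i=4a_i$, $c_i=2a_i$, $\bar\mu_i=a_i$, $w_i=1$ and $w_i'=3$, and one unpacked item of ratio $4$. It sets $b=3B$ and asks whether $C\le7B$ is attainable. Integers $0\le\mu_i\le a_i$ with sum $B$ always exist. With $u_i=4(a_i-\mu_i)$, all ratios become $4$, the packed costs sum to $3B$, and $C=4B+3B$. So the answer is yes whether or not a partition exists.
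\end{example}

We turn to fixed costs, that is, $\bar\lambda_i=\bar\mu_i=0$ for all $i$. For this case \cite[Theorem 3.2]{NQ} claims a quadratic algorithm. It searches among the ratios $p_i/c_i$ for the best threshold $t$ separating $I^1$ from $I^0$. The best threshold may, however, lie elsewhere.

\begin{example}\rm
Let $p=(1,5)$, $c=(4,6)$, $b=4$, $x^*=(1,0)$, $w=(3,2)$, $\bar u_1=3$ and $\bar v_2=4$. Separating the two items at $t\in[\frac14,\frac56]$ costs $3\lceil4t-1\rceil+2\lceil5-6t\rceil$. This equals $8$ at $t=\frac14$ and $9$ at $t=\frac56$, but $7$ at $t=\frac12$.
\end{example}

No polynomial algorithm can repair this unless $P=NP$. The reason is that many multiples of one number $t$ are rounded at once. The same phenomenon underlies the hardness results of Lagarias \cite{Lagarias} and of Eisenbrand and Rothvo\ss{} \cite{ER} on Diophantine approximation and mixing sets. We give a direct reduction.

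\begin{theorem}\label{fixed}
Under the $l_1$-norm, (IFKP) remains $NP$-hard when the costs are fixed and all weights equal $1$.
\end{theorem}

\begin{proof}
Take a loopless digraph with vertices $1,\dots,m$ and arc set $A\ne\emptyset$. Computing the least number $f$ of arcs that meet all directed cycles is $NP$-hard \cite{Karp}. Put $N=3m+3$. For each arc $(i,j)$ create three items, labelled by the integers
\[
N^j-N^i+1,\qquad N^i+1,\qquad -N^j .
\]
An item $k$ with label $d_k$ has cost $|d_k|\ge N$. If $d_k>0$, it lies in $I^1$, with $p_k=1$ and $\bar u_k=d_k-1$. If $d_k<0$, it lies in $I^0$, with $p_k=|d_k|$ and $\bar v_k=|d_k|-1$. All other bounds are $0$, and $b=\sum_{k\in I^1}d_k$. The instance has polynomial size, (i) holds, and each $\tilde p_k$ ranges over $1,\dots,|d_k|$.

Write $y_k=\tilde p_k$ on $I^1$ and $y_k=-\tilde p_k$ on $I^0$. Then $C=D+\sum_k y_k$, where $D=\sum_{k\in I^0}|d_k|-|I^1|$. Condition (ii) says that, for some $t>0$, we have $y_k\ge\lceil d_kt\rceil$ for all $k$. Let $\theta_i$ be the fractional part of $N^it$. The integer parts cancel within each triple of items, so
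\begin{equation}\label{round}
\sum_k\lceil d_kt\rceil=\sum_{(i,j)\in A}\big(\lceil\theta_j-\theta_i+t\rceil+\lceil\theta_i+t\rceil\big).
\end{equation}
It suffices to show that the optimal value is $D+|A|+f$.

Let $t>0$. On the right of \eqref{round}, the second ceiling is at least $1$. The first is at least $0$, and at least $1$ if $\theta_j\ge\theta_i$. Every directed cycle has an arc with $\theta_j\ge\theta_i$, so there are at least $f$ such arcs. Thus every feasible modification has $C\ge D+|A|+f$.

For the reverse inequality, delete $f$ arcs to make the digraph acyclic. Choose a permutation $\pi$ of $1,\dots,m$ with $\pi(j)<\pi(i)$ on every remaining arc $(i,j)$, and set
\[
t=\frac1N+\sum_{i=1}^m\frac{3\pi(i)}{N^{i+1}}.
\]
This is an expansion in base $N$, so $1\le Nt<2$ and $3\pi(i)\le N\theta_i<3\pi(i)+1$. Hence $\theta_i+t<(3\pi(i)+3)/N\le1$ for all $i$. It follows that all ceilings on the right of \eqref{round} are at most $1$, and that the first one is $0$ on every remaining arc. Finally, $y_k=\lceil d_kt\rceil$ respects the bounds because $1\le|d_k|t\le|d_k|$. This modification is feasible and has $C\le D+|A|+f$.
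\end{proof}

\section{Problem under $l_\infty$-norm}\label{linf}

Now let $C=\max_i\max\{u_i,v_i,\lambda_i,\mu_i\}$. The algorithm of \cite{NQ} leaves the packed costs unchanged when they already sum to $b$, and this can lose all solutions. For instance, take $p=(1,3,1)$, $c=(2,2,1)$, $b=4$ and $x^*=(1,1,0)$, with $\bar\mu_1=\bar\lambda_2=1$ and all other bounds $0$. The only feasible modification has $\tilde c=(1,3,1)$. We recover the quadratic bound of \cite[Theorem 4.1]{NQ} by another route. Since quadratic inequalities have to be solved, here as in \cite{NQ}, we count arithmetic operations, comparisons, square roots and rounding as single steps.

Assume first that $I^0$ and $I^1$ are nonempty. For an integer $K\ge0$ and $i\in I^1$ define
\begin{gather*}
t=\max_{j\in I^0}\frac{p_j-\min\{K,\bar v_j\}}{c_j+\min\{K,\bar\lambda_j\}},
\qquad l_i=c_i-\min\{K,\bar\mu_i\},\\
h_i=\min\Big\{c_i+\min\{K,\bar\lambda_i\},\ \frac{p_i+\min\{K,\bar u_i\}}{t}\Big\}.
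\end{gather*}
As functions of $K$, $t$ is positive and nonincreasing, and each $h_i$ is nondecreasing.

\begin{proposition}\label{test}
A feasible modification with $C\le K$ exists if and only if
\begin{equation}\label{T}
l_i\le h_i\ \ (i\in I^1)\qquad\text{and}\qquad
\sum_{i\in I^1}l_i\le b\le\sum_{i\in I^1}\lfloor h_i\rfloor .
\end{equation}
Testing \eqref{T}, and finding such a modification if it holds, takes $O(n)$ time.
\end{proposition}

\begin{proof}
Conditions (i) and (ii) are preserved if we raise profits in $I^1$, lower profits in $I^0$, or raise costs in $I^0$. So we may make these changes as large as $K$ and the bounds permit. The largest ratio in $I^0$ is then $t$, and it remains to choose integers $\tilde c_i\in[l_i,h_i]$, $i\in I^1$, with sum $b$. For this, \eqref{T} is necessary. If \eqref{T} holds, start from $\tilde c_i=l_i$ and raise the costs one after another, each at most to $\lfloor h_i\rfloor$, until the sum is $b$.
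\end{proof}

Let $M$ be the largest bound. If \eqref{T} fails at $K=M$, the instance is infeasible. Otherwise we find the least $K=K^*$ satisfying \eqref{T} by Megiddo's parametric search \cite{Megiddo}. We keep an interval $J$ of integers containing $K^*$, initially $\{0,\dots,M\}$. To \emph{resolve} a polynomial in $K$ of degree at most two means to shrink $J$ so that its sign ($-$, $0$ or $+$) is constant on $J$. This takes $O(n)$ time: for each real root $\rho$, the tests at $\lfloor\rho\rfloor$ and $\lceil\rho\rceil-1$ tell whether $K^*$ is below, equal to, or above $\rho$. (A negative $K$ counts as failing, and the zero polynomial needs no work.)

\textbf{Step 1.} Resolve $K-\beta$ for each of the $4n$ bounds $\beta$. Every $\min\{K,\beta\}$ is now affine on $J$. Next evaluate the maximum defining $t$, and then the minima defining the $h_i$, by pairwise comparisons. After clearing positive denominators, each comparison asks for the sign of a polynomial of degree at most two, which we resolve. On $J$ we now have $h_i=q_i/g$, where $\deg q_i\le2$ and the positive affine function $g$ is the numerator of $t$.

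\textbf{Step 2.} Put $H=\sum_{i\in I^1}h_i$. Resolve $\sum_{i\in I^1}l_i-b$, all $g(h_i-l_i)$, $g(H-b)$ and $g(H-b-n)$. Since $K^*\in J$, the inequalities $l_i\le h_i$ and $\sum_{i\in I^1}l_i\le b\le H$ hold throughout $J$. If $H\ge b+n$ on $J$, then \eqref{T} holds throughout $J$ and we skip Step 3.

\textbf{Step 3.} Otherwise $b\le H<b+n$ on $J$. With $\alpha=\min J$ and $\omega=\max J$, this gives
\[
\sum_{i\in I^1}\big(\lfloor h_i(\omega)\rfloor-\lfloor h_i(\alpha)\rfloor\big)\le H(\omega)-H(\alpha)+n<2n .
\]
So fewer than $2n$ pairs $(i,y)$ with $y\in\mathbb Z$ satisfy $h_i(\alpha)<y\le h_i(\omega)$. Resolve $q_i-yg$ for each of them. Every $\lfloor h_i\rfloor$ is now constant on $J$, so again \eqref{T} holds throughout $J$.

In both cases $K^*=\min J$. We have resolved $O(n)$ polynomials, and Proposition \ref{test} supplies an optimal modification.

Two degenerate cases remain. If $I^1=\emptyset$, no modification is feasible, since $b>0$. If $I^0=\emptyset$, then $x^*$ is optimal exactly when it respects the budget. The test becomes $\sum_i l_i\le b$, and it suffices to resolve the polynomials $K-\beta$ and then $\sum_i l_i-b$. We have proved the following.

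\begin{theorem}
Under the $l_\infty$-norm, $O(n^2)$ steps suffice to find an optimal modification for (IFKP) or to decide that no feasible one exists.
\end{theorem}

\section{Conclusions}

The hardness of (IFKP) under the $l_1$-norm follows from one observation: an integer increase of a profit acts as a fixed charge for increasing a cost. A separate reduction shows that integrality keeps the problem hard with fixed costs and unit weights. Under the $l_\infty$-norm, a linear-time test leads to a quadratic algorithm.

Both reductions use large numbers, so they establish only weak $NP$-hardness. It would be interesting to know how well the $l_1$ problem can be approximated.

\begin{thebibliography}{99}

\bibitem{Ahuja} R.K. Ahuja and J.B. Orlin, Inverse optimization, Operations Research 49, 771--783 (2001).

\bibitem{Burton} D. Burton and Ph.L. Toint, On an instance of the inverse shortest paths problem, Mathematical Programming 53, 45--61 (1992).

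\bibitem{Dantzig} G.B. Dantzig, Discrete-variable extremum problems, Operations Research 5, 266--288 (1957).

\bibitem{ER} F. Eisenbrand and T. Rothvo\ss, New hardness results for Diophantine approximation, Proceedings of APPROX 2009, Springer (2009).

\bibitem{Florian} M. Florian, J.K. Lenstra and A.H.G. Rinnooy Kan, Deterministic production planning: algorithms and complexity, Management Science 26, 669--679 (1980).

\bibitem{Garey} M.R. Garey and D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, Freeman (1979).

\bibitem{Herer} Y.T. Herer, M.J. Rosenblatt and I. Hefter, Fast algorithms for single-sink fixed charge transportation problems with applications to manufacturing and transportation, Transportation Science 30, 276--290 (1996).

\bibitem{Heuberger} C. Heuberger, Inverse combinatorial optimization: a survey on problems, methods, and results, Journal of Combinatorial Optimization 8, 329--361 (2004).

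\bibitem{Karp} R.M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum, 85--103 (1972).

\bibitem{Lagarias} J.C. Lagarias, The computational complexity of simultaneous Diophantine approximation problems, SIAM Journal on Computing 14, 196--209 (1985).

\bibitem{Ley} E. Ley and M. Merkert, Integral inverse optimization problems, preprint, Optimization Online (March 2026).

\bibitem{Megiddo} N. Megiddo, Combinatorial optimization with rational objective functions, Mathematics of Operations Research 4, 414--424 (1979).

\bibitem{NQ} K.T. Nguyen and H.D. Quoc, Inverse fractional knapsack problem with profits and costs modification, arXiv:1704.00145 (2017).

\bibitem{Roland} J. Roland, J.R. Figueira and Y. De Smet, The inverse $\{0,1\}$-knapsack problem: theory, algorithms and computational experiments, Discrete Optimization 10, 181--192 (2013).

\end{thebibliography}

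\end{document}
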